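# A Product Formula for Identification with Independent Encoders over Gaussian and Full-Support Multiple-Access Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two senders with private randomness each hold one of $M$ messages, and the receiver of a multiple-access channel must decide whether the messages agree. We determine the largest coefficient of $n^2$ in $\log M$ for the Gaussian channel and for every discrete memoryless channel with positive transition probabilities. Here the blocklength $n$ tends to infinity, then the probability of missed identification tends to zero, and the probability of false identification is $1/q$ for a prime power $q$. The coefficient is $\Gamma_1\Gamma_2/\log q$, where $\Gamma_i$ is a random-access capacity of sender $i$. This quantity is multi-letter in general. For additive noise it is the single-user Shannon capacity, so interference costs nothing. For $K$-identification with fixed $K$, we obtain bounds that match as the probability of false identification tends to zero. We also show that the converse can fail if the channel has zero entries or the probability of missed identification is held fixed.

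## I. Introduction

A receiver often needs much less than the data that the senders hold. A monitor may only have to know whether two replicas of a database agree, or whether a sensor reading belongs to a controller's watch list. Ahlswede and Dueck [1] showed how much this can save. If the receiver knows one of two messages, it can test their equality for a number $M$ of messages that is doubly exponential in the blocklength $n$. This task is called identification (ID).

Rosenberger, Boche, Cabrera, and Deppe [2] considered ID and $K$-ID when both arguments are encoded independently and sent over a multiple-access channel (MAC). They introduced locally homomorphic channels and constructed deterministic codes of exponential size. They asked whether their approach extends to super-exponential sizes, and how the rates of the two senders trade off. The model was then applied to consensus testing in relay networks [3].

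For two noiseless links, this is Yao's simultaneous-message problem for equality [4]. With $a$ and $b$ transmitted bits and constant error, the optimal $\log M$ has order $ab$, by work of Ambainis [5], Newman and Szegedy [6], and Babai and Kimmel [7]. Bottesch, Gavinsky, and Klauck [8] gave an information-theoretic converse, and Arrazola and Touchette [9] improved the constant in the converse. Together with time sharing, these results give $\log M=\Theta(n^2)$ for a discrete MAC on which both senders can communicate. They do not say which property of a noisy channel determines the coefficient.

We answer this question for a class of MACs that contains the Gaussian MAC and all discrete MACs with positive transition probabilities. Let the probability of missed identification tend to zero after $n\to\infty$, and let the probability of false identification be $1/q$, where $q$ is a prime power. Then the optimal coefficient of $n^2$ in $\log M$ is
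$$
\frac{\Gamma_1\,\Gamma_2}{\log q}.
$$
The number $\Gamma_1$ is the rate at which Alice can store data in her channel input so that the receiver can read any one symbol, if Bob chooses his input to suit that symbol (Section II). The number $\Gamma_2$ is defined symmetrically. For the Gaussian MAC, $\Gamma_i=\frac12\log(1+P_i/\sigma^2)$, and the sum-rate constraint plays no role.

In Section III-A, we construct codes in which each sender opens a few short windows onto the other's data. The main difficulty is the converse, because the same channel noise must be charged to both senders. In Section III-B, we show that a code with few missed identifications makes a slightly cleaner channel locally homomorphic in an averaged sense. In Section III-C, we use this to compress both inputs at once. Section III-D gives the capacity theorem and examples. It also shows that neither the restriction on the channel nor the limit in the missed-identification probability can be dropped.

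## II. Definitions

Logarithms are to base 2 unless written $\ln$. We write $h$ for the binary entropy and $d(\cdot\|\cdot)$ for the binary divergence. The Shannon capacity of a channel $V$ is $C(V)$, and $U^L=(U_1,\dots,U_L)$. All maps are measurable.

We use two variance inequalities [10, Ch. 3]. If $Y$ has independent coordinates and $Y^{(i)}$ is obtained by independently resampling coordinate $i$, the Efron–Stein inequality states that
$$
\operatorname{Var}\psi(Y)\le\tfrac12\sum_i\mathbb E\big(\psi(Y)-\psi(Y^{(i)})\big)^2.
$$
If $Y$ is Gaussian with covariance $\sigma^2 I$ and $\psi$ is smooth, the Poincaré inequality states that $\operatorname{Var}\psi(Y)\le\sigma^2\,\mathbb E\|\nabla\psi(Y)\|^2$.

### A. Channels and codes

**Definition 1 (MAC).** A *discrete MAC* is a memoryless channel $W(y|x_1,x_2)$ on finite alphabets. Its input sets at length $n$ are $\mathcal A_i(n)=\mathcal X_i^n$. The *Gaussian MAC* has output $Y=x_1+x_2+Z$, with i.i.d. noise $\mathcal N(0,\sigma^2)$, $\sigma^2>0$, and
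$$
\mathcal A_i(n)=\{x\in\mathbb R^n:\|x\|^2\le nP_i\}.
$$
By a MAC we mean either of these.

**Definition 2 (regular MAC).** A MAC is *regular* if it is Gaussian, or if it is discrete and any two distributions $W(\cdot|x_1,x_2)$ have equal or disjoint supports.

Every discrete MAC with positive entries is regular. In the language of [2], the condition says that the supports form a partition hypergraph.

**Definition 3 ($K$-ID code).** Alice holds $m\in\mathcal M$, where $|\mathcal M|=M$, and Bob holds $S\subseteq\mathcal M$, where $|S|=K$. A *$K$-ID code with errors $(\alpha,\lambda)$* consists of stochastic encoders $\mathrm{Enc}_1(m)\in\mathcal A_1(n)$ and $\mathrm{Enc}_2(S)\in\mathcal A_2(n)$ and a stochastic decoder of the channel output. The three use independent randomness. For all $m$ and $S$,
$$
\Pr\{\text{reject}\}\le\alpha\quad\text{if }m\in S,
\qquad
\Pr\{\text{accept}\}\le\lambda\quad\text{if }m\notin S.
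$$
Let $M^*(n,K,\alpha,\lambda)$ be the supremum of the possible $M$. For fixed $K$ and $\lambda\in(0,1)$, put
$$
\overline C_K(\lambda)=\lim_{\alpha\downarrow0}\ \limsup_{n\to\infty}\frac{\log M^*(n,K,\alpha,\lambda)}{n^2}.
$$
Define $\underline C_K(\lambda)$ in the same way with $\liminf$. The case $K=1$ is ID.

### B. Random-access capacities

**Definition 4.** Alice's *random-access capacity* is
$$
\Gamma_1(W)=\sup\frac1\ell\Big[H(U^L)-\sum_{j=1}^L H(U_j|Y_j)\Big]. \tag{1}
$$
The supremum is over $\ell,L\ge1$, finitely valued random variables $(U^L,X)$ with $X\in\mathcal A_1(\ell)$, and fixed *probes* $v_1,\dots,v_L\in\mathcal A_2(\ell)$. Here $Y_j$ is the output of $W^\ell$ on input $(X,v_j)$. Exchanging the senders defines $\Gamma_2(W)$.

The bracket is a Marton sum rate [11] for a broadcast channel with one receiver per probe. For independent $U_j$, it is the quantity studied in information causality [12]. The next lemma is a bound of Sato's type [13].

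**Lemma 1.** *Let $W$ be discrete, and suppose that every channel $W(\cdot|\cdot,v)$, $v\in\mathcal X_2$, is a degraded version of a channel $V$ on $\mathcal X_1$. Then*
$$
\max_v C\big(W(\cdot|\cdot,v)\big)\le\Gamma_1(W)\le C(V).
$$
*In particular, $\Gamma_1\le\log|\mathcal X_1|$. For the Gaussian MAC, $\Gamma_i=\frac12\log(1+P_i/\sigma^2)$.*

*Proof.* For the lower bound, take $L=1$ and a constant probe, and let $U_1$ be the message of a good transmission code. For the upper bound, let $Y^*$ be the output of $V^\ell$ on $X$. Then
$$
\sum_j H(U_j|Y_j)\ge\sum_j H(U_j|Y^*)\ge H(U^L|Y^*).
$$
The bracket in (1) is therefore at most $I(X;Y^*)\le\ell C(V)$. In the Gaussian case, use the zero probe and the power-constrained channel $V:x\mapsto x+Z$. ∎

## III. Codes and Random-Access Capacities

### A. Bipartite encoders

We first turn (1) into a code, using successive Gel'fand–Pinsker binning [14].

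**Lemma 2.** *Let $q$ be a prime power, $0<R<\Gamma_1$, and $\eta>0$. For all large $\ell$, with $N=\lceil\ell R/\log q\rceil$, there are a stochastic encoder $E:\mathbb F_q^N\to\mathcal A_1(\ell)$ and probes $v_1,\dots,v_N\in\mathcal A_2(\ell)$ with the following property. For uniform $u\in\mathbb F_q^N$ and each $j$, the symbol $u_j$ can be decoded with error at most $\eta$ from the output on $(E(u),v_j)$.*

*Proof.* For the Gaussian MAC, use a transmission code and zero probes.

For a discrete MAC, choose variables in (1), at some length $\ell_0$, for which the bracket exceeds $\ell_0R$. By the chain rule, the bracket equals $\sum_j r_j$, where
$$
r_j=I(U_j;Y_j)-I(U_j;U^{j-1}).
$$
Use $t=\lfloor\ell/\ell_0\rfloor$ super-letters and fix a small $\epsilon>0$. For each $j$ with $r_j>0$, generate a codebook of i.i.d. $U_j$-words. Its bins are indexed by at most $\lfloor t(r_j-2\epsilon)/\log q\rfloor$ symbols of $u$, and each bin has $\lceil2^{t(I(U_j;U^{j-1})+\epsilon)}\rceil$ words. For small $\epsilon$ and large $\ell$, this accommodates all $N$ symbols.

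The encoder proceeds through $j=1,\dots,L$. If $r_j>0$, it selects from the indicated bin a word jointly typical with the earlier words. Otherwise, it draws the $j$th word letterwise from $P_{U_j|U^{j-1}}$. Finally, it draws the input letterwise from $P_{X|U^L}$.

The bin sizes have exponents above $I(U_j;U^{j-1})$. By the covering and conditional typicality lemmas [15, Chs. 2–3], the chosen $j$th word is therefore jointly typical with the output under the $j$th probe, with probability tending to one. The words in the other bins are independent of this output, and their number has exponent below $I(U_j;Y_j)$. By the packing lemma [15, Ch. 3], the bin is decoded with vanishing error. Fix codebooks for which the sum of these finitely many errors is at most $\eta$, and give each symbol the probe of its codebook. ∎

The row–column protocol [5], [7] compares one entry of two encoded matrices. We instead compare a sparse bilinear form, in the spirit of Freivalds' test [16], and separate the messages in rank distance [17].

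A *$w$-sparse random vector* in $\mathbb F_q^N$ is $\sum_{i=1}^w c_ie_{j_i}$, where the $e_j$ are the unit vectors and all coefficients $c_i\in\mathbb F_q$ and positions $j_i$ are independent and uniform.

**Lemma 3.** *Let $\mathcal C_i\subseteq\mathbb F_q^{N_i}$ be linear codes of relative distance at least $\tau$. Suppose that $(1-\tau)^w\le\eta$ and $q^{-w}\le\eta$. Let $\Delta$ have columns in $\mathcal C_1$, rows in $\mathcal C_2$, and rank at least $w$. For independent $w$-sparse random vectors $r$ and $s$,*
$$
\Pr\{s^{\mathsf T}\Delta r=0\}\le 1/q+3\eta.
$$

*Proof.* Let $z\in\mathcal C_2$ be nonzero. Given the positions of $r$, the value $z^{\mathsf T}r$ is uniform unless they all miss the support of $z$. They do so with probability at most $\eta$. Thus $|\mathbb E\chi(z^{\mathsf T}r)|\le\eta$ for a nontrivial additive character $\chi$. Averaging over $z$ in the row space of $\Delta$ gives
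$$
\Pr\{\Delta r=0\}\le q^{-w}+\eta\le2\eta.
$$
If $\Delta r\ne0$, it is a nonzero word of $\mathcal C_1$. The same observation, applied to $s$, then shows that $s^{\mathsf T}\Delta r$ vanishes with probability at most $1/q+\eta$. ∎

**Theorem 4.** *For every MAC, every $K\ge1$ and $\lambda\in(0,1)$, and every prime power $q\ge K/\lambda$,*
$$
\underline C_K(\lambda)\ge\frac{\Gamma_1\Gamma_2}{K\log q}.
$$

*Proof.* Assume $\Gamma_1\Gamma_2>0$. Fix $0<R_i<\Gamma_i$ and $\alpha,\epsilon\in(0,1)$, and put $\eta=\alpha\lambda/(8K+4)$. By the Gilbert–Varshamov bound, there is $\tau>0$ such that linear codes of rate at least $1-\epsilon$ and relative distance at least $\tau$ exist at all large lengths. Choose $w$ as in Lemma 3.

Next, apply Lemma 2 to both senders with a common length $\ell$ and error $\eta/w$. Sender $i$ can then store $n_i\ge\ell R_i/\log q$ symbols in a block of length $\ell$. None of these choices depends on $n$.

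*Messages.* Reserve two header slots of length $\lceil\sqrt n\rceil$. Divide the remaining time into $K$ groups of $B$ blocks, where $B\sim n/(K\ell)$. Put $N_1=KBn_1$ and $N_2=Bn_2$, and take linear codes $\mathcal C_1,\mathcal C_2$ as above with these lengths.

The matrices with columns in $\mathcal C_1$ and rows in $\mathcal C_2$ form a space of dimension at least $(1-\epsilon)^2N_1N_2$. At most $q^{w(N_1+N_2)}$ matrices have rank below $w$. Greedy selection therefore gives a set $\mathcal M$ in this space whose nonzero differences have rank at least $w$, with
$$
\log|\mathcal M|\ge(1-\epsilon)^2\frac{R_1R_2}{K\log q}\,n^2-o(n^2). \tag{2}
$$

*Storing.* Alice draws a $w$-sparse $r\in\mathbb F_q^{N_2}$ and cuts $mr$ into $KB$ pieces, one per block. Bob, who holds $S=\{m_1,\dots,m_K\}$, draws a $w$-sparse $s\in\mathbb F_q^{N_1}$. He cuts $s^{\mathsf T}m_\kappa$ into $B$ pieces, one for each block of group $\kappa$. Sender $i$ draws one uniform dither in $\mathbb F_q^{n_i}$, adds it to all pieces, and encodes each piece by Lemma 2.

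Each sender transmits the dither and the positions and coefficients of the sparse vector in one header slot, while the other sends a fixed letter. These $O(\log n)$ bits are received with error $o(1)$. Indeed, by Lemma 1, $\Gamma_i>0$ implies that some fixed letter gives sender $i$ positive capacity.

*Probing.* To compute $(s^{\mathsf T}m_\kappa)r$ for all $\kappa$, the receiver needs $Kw$ of Bob's symbols. Alice knows their positions. In the blocks containing them, she replaces her codeword by the appropriate probe. Bob does the same for the $w$ symbols of Alice that are needed for $s^{\mathsf T}(mr)$. Conflicts are resolved arbitrarily. In the Gaussian case, every block and header slot obeys the power constraints.

*Decoding.* The $(K+1)w$ probed blocks are distinct with probability $1-O(1/B)$. Given the positions and coefficients, each dithered piece is uniform. Hence, for large $n$, the receiver obtains $s^{\mathsf T}mr$ and all $s^{\mathsf T}m_\kappa r$, except with probability at most $(K+2)\eta$.

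With probability $\alpha/2$, the receiver rejects outright. Otherwise, it accepts exactly when the first value equals one of the others. If $m\in S$, it rejects with probability at most $\alpha/2+(K+2)\eta\le\alpha$. If $m\notin S$, Lemma 3 bounds the acceptance probability by
$$
(1-\alpha/2)K/q+(4K+2)\eta\le\lambda.
$$
Let $\epsilon\to0$ and $R_i\to\Gamma_i$ in (2). ∎

### B. Decomposing the channel

For the converse, we move a small part of the noise into the decoder. The resulting decision statistic has fluctuations that do not grow with $n$. The entropy step in the next proof follows the proof of Chang's inequality in [18].

**Lemma 5.** *Let $W$ be regular. For all small $\delta>0$, we can write $W=Q_\delta\circ W_\delta$, where $W_\delta$ is a MAC with the same input sets and $Q_\delta$ is a memoryless channel on the output alphabet, such that the following hold.*

1. *$\limsup_{\delta\downarrow0}\Gamma_i(W_\delta)\le\Gamma_i(W)$ for $i=1,2$.*
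2. *There is a constant $A=A(W,\delta)$ with this property. For any $n$, $\alpha>0$, and $\rho:\mathcal Y^n\to[\alpha,1]$, let*
$$
\psi(y)=-\ln\int\rho\;dQ_\delta^n(\cdot|y).
$$
*Then the output $Y$ of $W_\delta^n$ on any fixed input pair satisfies*
$$
\operatorname{Var}\psi(Y)\le A^2\,\mathbb E\psi(Y).
$$

*Proof.* For fixed $y$, let $P=Q_\delta^n(\cdot|y)$, and define the probability measure $P^*$ by $dP^*=e^{\psi(y)}\rho\,dP$. Since $\rho\le1$, we have, in nats,
$$
D(P^*\|P)\le\psi(y). \tag{3}
$$

*Gaussian case.* Let $Q_\delta$ add noise of variance $\delta<\sigma^2$, so that $W_\delta$ has noise variance $\sigma^2-\delta$. Part 1 follows from Lemma 1.

Let $y+u$ be the mean of $P^*$. Differentiation gives $\nabla\psi(y)=-u/\delta$. The variational formula for divergence, applied to the function $z\mapsto\langle u,z-y\rangle/\delta$, gives $D(P^*\|P)\ge\|u\|^2/(2\delta)$. By (3), $\|\nabla\psi\|^2\le2\psi/\delta$. The Poincaré inequality proves part 2 with $A^2=2\sigma^2/\delta$.

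*Discrete case.* Discard output letters that never occur, and let $[y]$ be the support containing the letter $y$. Let $w_0$ be the least positive entry of $W$, and take $\delta<w_0$. The channel $Q_\delta$ keeps $y$ with probability $1-\delta$ and otherwise draws uniformly from $[y]$. On the support of $W(\cdot|x_1,x_2)$, set
$$
W_\delta(y|x_1,x_2)=\frac{W(y|x_1,x_2)-\delta/|[y]|}{1-\delta},
$$
and set it to zero elsewhere. Then $W=Q_\delta\circ W_\delta$.

For part 1, put $\theta=\delta/w_0$. Since $W_\delta\ge(1-\theta)W$, we have $W_\delta=(1-\theta)W+\theta W'$ for some MAC $W'$. Consider any variables and probes as in (1). Let $E$ contain each of the $\ell$ positions independently with probability $\theta$, and put $Z=(E,X_E)$.

An output $Y_j'$ of $W_\delta^\ell$ can be generated from $Z$ and the output $Y_j$ of $W^\ell$, by redrawing the positions in $E$ from $W'$. Consequently,
$$
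\begin{aligned}
H(U^L)-\sum_jH(U_j|Y'_j)
&\le I(U^L;Z)+H(U^L|Z)-\sum_jH(U_j|Y_j,Z)\\
&\le\theta\ell\log|\mathcal X_1|+\ell\,\Gamma_1(W).
\end{aligned}
$$
The last step applies (1) conditionally on each value of $Z$. The argument for $\Gamma_2$ is the same.

For part 2, $P$ is a product measure. Superadditivity of divergence, Pinsker's inequality, and (3) show that the marginals satisfy
$$
\sum_i\|P_i^*-P_i\|_1^2\le2\psi(y). \tag{4}
$$
Put $A=(|\mathcal Y|/\delta)^2$. Suppose that $y'$ differs from $y$ only at position $i$, with $y_i'\in[y_i]$. The ratio $\Lambda=Q_\delta(\cdot|y_i')/Q_\delta(\cdot|y_i)$ takes values in $[A^{-1/2},A^{1/2}]$ on $[y_i]$, and
$$
\mathbb E_{P_i^*}\Lambda=e^{\psi(y)-\psi(y')},\qquad\mathbb E_{P_i}\Lambda=1.
$$
Since $\ln$ is $A^{1/2}$-Lipschitz on this interval,
$$
|\psi(y)-\psi(y')|\le A\,\|P_i^*-P_i\|_1.
$$
By regularity, resampling $Y_i$ always produces a letter of $[Y_i]$. The Efron–Stein inequality and (4) now prove part 2. ∎

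Next, we round the statistic at a random threshold, as is done for reproducible algorithms [19].

**Lemma 6.** *Fix $W$ and $\delta$ as in Lemma 5, and let $\eta>0$. There is $\alpha>0$, independent of $n$, with the following property. For every $K$-ID code for $W$ with errors $(\alpha,\lambda)$ and every distribution $\mu$ on input pairs, there are functions*
$$
b:\mathcal A_1(n)\times\mathcal A_2(n)\to\{0,1\},\qquad g:\mathcal Y^n\to\{0,1\}
$$
*such that:*

1. *If $(X_1,X_2)\sim\mu$ and $Y$ is the output of $W_\delta^n$, then $\Pr\{g(Y)\ne b(X_1,X_2)\}\le\eta$.*
2. *For all $m$ and $S$, the expectation of $b(\mathrm{Enc}_1(m),\mathrm{Enc}_2(S))$ is at least $1-\eta$ if $m\in S$, and at most $\lambda+\eta$ otherwise.*

*Proof.* Let $\rho(y)$ be the maximum of $\alpha$ and the decoder's rejection probability at $y$. Define $\psi$ as in Lemma 5. For an input pair $x$, put $f(x)=\sqrt{\mathbb E[\psi(Y)\mid x]}$. If $f(x)>0$, then
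$$
\mathbb E\big[\,|\sqrt{\psi(Y)}-f(x)|\;\big|\;x\big]
\le\frac{\mathbb E\big[\,|\psi(Y)-f(x)^2|\;\big|\;x\big]}{f(x)}\le A. \tag{5}
$$
If $f(x)=0$, the left side is zero.

For $T>0$ and $t\in[2T,3T]$, set $b=\mathbf 1\{f>t\}$ and $g=\mathbf 1\{\sqrt\psi>t\}$. For uniform $t$, these disagree with probability at most $A/T$, by (5). Fix a $t$ for which this bound holds under $\mu$.

Now let the inputs be the encodings of $m$ and $S$. By (5), $|\sqrt\psi-f|>T$ has probability at most $A/T$. If $m\in S$, then $\mathbb Ee^{-\psi(Y)}\le2\alpha$, and so
$$
\Pr\{b=0\}\le\Pr\{\sqrt\psi\le4T\}+A/T\le2\alpha e^{16T^2}+A/T.
$$
If $m\notin S$, then $\mathbb E[1-e^{-\psi(Y)}]\le\lambda$, and so
$$
\Pr\{b=1\}\le\Pr\{\sqrt\psi>T\}+A/T\le\lambda+e^{-T^2}+A/T.
$$
Choose first $T$ large and then $\alpha$ small. ∎

*Remark.* Part 1 says that $W_\delta^n$ maps each level set of $b$ into the corresponding level set of $g$. This is the local homomorphism property of [2], with the error averaged over $\mu$.

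### C. Compressing both inputs

If a channel reliably computes a Boolean function of its inputs, both inputs can be compressed to their random-access capacities. We prove this by Dudley's method of separating a packing with random samples [20].

**Lemma 7.** *For every $\zeta\in(0,1)$, there is $\eta>0$ with the following property. Let $V$ be a MAC, let $\mu=\mu_1\otimes\mu_2$ be a distribution on its input pairs at length $n$, and let $b,g$ be Boolean functions with $\Pr\{g(Y)\ne b(X_1,X_2)\}\le\eta$ under $\mu$ and $V^n$. Then there are maps $\phi_i$ on $\mathcal A_i(n)$ with at most $2^{a_i}$ values, where*
$$
a_i=(1+\zeta)\,n\,\Gamma_i(V)+1,
$$
*and a $[0,1]$-valued function $\hat b$ of $(\phi_1(x_1),\phi_2(x_2))$ such that $\mathbb E_\mu|b-\hat b|\le8\zeta$.*

*Proof.* Choose $e=\sqrt\eta\le\min\{\zeta,1/4\}$ so small that
$$
1-3h(2e)/\zeta\ge1/(1+\zeta).
$$
Call $x_1$ *good* if $\Pr\{g(Y)\ne b(X_1,X_2)\mid X_1=x_1\}\le e$. The other inputs have $\mu_1$-measure at most $e$. Define
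$$
\operatorname{dist}(x,x')=\mu_2\{v:b(x,v)\ne b(x',v)\}.
$$

Take $N\ge2$ good inputs with pairwise distances greater than $\zeta$, and let $X$ be uniform on them. Draw
$$
L=\lceil2\ln N/\zeta\rceil\le3\log N/\zeta
$$
independent probes $v_j$ from $\mu_2$. Put $U_j=b(X,v_j)$, and let $Y_j$ be the output on $(X,v_j)$.

The probability that the probes fail to separate some pair of the $N$ inputs is at most $\binom N2(1-\zeta)^L<1/2$. By Markov's inequality, the average over $j$ of $\Pr\{g(Y_j)\ne U_j\}$ exceeds $2e$ with probability at most $1/2$. Fix probes for which neither happens. Then (1), Fano's inequality, and concavity of $h$ give
$$
\log N=H(U^L)\le n\Gamma_1(V)+Lh(2e).
$$
Hence $\log N\le(1+\zeta)n\Gamma_1(V)$.

Take a maximal such set of good inputs, allowing also $N=1$. Let $\phi_1(x)$ be its first element within distance $\zeta$ of $x$, or an extra symbol if there is none. No good input receives the extra symbol, and $\phi_1$ has at most $N+1\le2^{a_1}$ values. Thus $b$ is within $\zeta+e\le2\zeta$, in $L^1(\mu)$, of a function of $(\phi_1(x_1),x_2)$.

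Let $\Pi_1$ average the first argument over its $\phi_1$-cell with respect to $\mu_1$. This is a contraction of $L^1(\mu)$ that fixes every function of $(\phi_1(x_1),x_2)$. Therefore $\|b-\Pi_1b\|_1\le4\zeta$. Construct $\phi_2$ and $\Pi_2$ symmetrically. The function $\hat b=\Pi_1\Pi_2b$ depends only on the two cells, and
$$
\|b-\hat b\|_1\le\|b-\Pi_1b\|_1+\|\Pi_1(b-\Pi_2b)\|_1\le8\zeta.\qquad∎
$$

Lemma 7 concerns independent inputs, whereas $m\in S$ makes the inputs dependent. The next lemma finds a prior of almost full entropy that keeps this dependence bounded. It uses the variational view of strong data processing [21].

**Lemma 8.** *Let $k=\log\binom MK>0$ and $\epsilon>0$. Suppose that each encoder, viewed as a channel, has capacity at most $cn$, where $c>0$. There is a distribution $\pi$ on $K$-sets with $H(\pi)\ge(1-\epsilon^2)k$ and the following property. If $S\sim\pi$ and $m$ is any random message jointly distributed with $S$, then their encodings with fresh randomness satisfy*
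$$
I(X_1;X_2)\le\frac{c^2n^2}{\epsilon^2k}.
$$

*Proof.* Put $\beta=\epsilon^2k/(cn)$. Let $\pi$ maximize the continuous function $H(S)-\beta I(S;X_2)$ on the simplex. Comparison with the uniform distribution gives $H(\pi)\ge k-\beta cn=(1-\epsilon^2)k$.

The chain $X_1-m-S-X_2$ is Markov. Applying maximality to the conditional distributions of $S$ given $X_1$ yields
$$
H(S|X_1)-\beta I(S;X_2|X_1)\le H(S)-\beta I(S;X_2).
$$
Since $I(S;X_2)-I(S;X_2|X_1)=I(X_1;X_2)$, we obtain $\beta I(X_1;X_2)\le I(S;X_1)\le cn$. ∎

The last step of the converse refines the chain-rule argument of [8].

**Theorem 9.** *For every regular MAC, every $K\ge1$, and every $\lambda\in(0,1)$,*
$$
\overline C_K(\lambda)\le\frac{\Gamma_1\Gamma_2}{K\log(1/\lambda)}.
$$

*Proof.* We first treat codes whose encoders have capacity at most $cn$, for a fixed $c>0$. For a discrete MAC, a suitable $c$ covers all codes.

*Constants.* Fix $\delta$ as in Lemma 5 and $\epsilon>0$ with $\lambda+7\epsilon<1$. Put $J=c^2/\epsilon^3+\log K$. Choose $0<\zeta<\min\{\epsilon,1/8\}$ with
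$$
\frac{J+1}{\log(1/(8\zeta))}\le\epsilon.
$$
Choose $\eta\le\epsilon$ by Lemma 7 and then $\alpha$ by Lemma 6. These constants do not depend on $n$.

Consider a code with errors $(\alpha,\lambda)$ and $k=\log\binom MK\ge\epsilon n^2$. Let $S\sim\pi$ as in Lemma 8. Let $\mu_2$ be the law of $\mathrm{Enc}_2(S)$, and let $\mu_1$ be the law of Alice's encoding of a uniform element of $S$. Apply Lemma 6 to $\mu=\mu_1\otimes\mu_2$, and then Lemma 7 with $V=W_\delta$. This gives $b,\hat b,\phi_1,\phi_2$ and $a_1,a_2$.

*Dependent inputs.* Call a random message $m$, jointly distributed with $S$, *admissible* if $\Pr\{m=u\}\le\Pr\{u\in S\}$ for all $u\in\mathcal M$. Let $\nu$ be the joint law of the encodings of such an $m$ and $S$. Its marginals satisfy $\nu_1\le K\mu_1$ and $\nu_2=\mu_2$. By Lemma 8,
$$
D(\nu\|\mu)=I(X_1;X_2)+D(\nu_1\|\mu_1)\le J.
$$
Apply data processing to a bit that equals one with probability $|b-\hat b|$. Since $d(p\|p')\ge p\log(1/p')-1$, we get $\mathbb E_\nu|b-\hat b|\le\epsilon$. Lemma 6 now gives
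$$
\mathbb E_\nu\hat b\ge1-2\epsilon\quad\text{if }m\in S\text{ almost surely}, \tag{6}
$$
and, for every admissible $m$,
$$
\mathbb E_\nu\hat b\le\lambda+2\epsilon+\Pr\{m\in S\}. \tag{7}
$$

*Revealing Alice's compressed inputs.* Let $G=\phi_2(\mathrm{Enc}_2(S))$, and let $Z_0$ be constant. Given $Z_i$, call $u\in\mathcal M$ *heavy* if $\Pr\{u\in S\mid Z_i\}>\epsilon$. There are at most $K/\epsilon$ heavy messages.

Fix an order on $\mathcal M$. Let $m_i$ be the least element of $S$ that is not heavy, or the least element of $S$ if all are heavy. With fresh randomness, put
$$
F_i=\phi_1(\mathrm{Enc}_1(m_i)),\qquad Z_{i+1}=(Z_i,F_i).
$$

Consider $0\le i\le i_0=\lfloor(1-2\epsilon)k/a_1\rfloor$. Let $\mathcal F$ be the family of $K$-sets that consist entirely of heavy messages for some value of $Z_i$. For large $n$,
$$
|\mathcal F|\le2^{ia_1}(K/\epsilon)^K\le2^{(1-\epsilon)k}.
$$
Splitting the entropy according to membership in $\mathcal F$ gives
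$$
(1-\epsilon^2)k\le H(S)\le1+k-\pi(\mathcal F)\,\epsilon k.
$$
Thus, for large $n$, the message $m_i$ is heavy with probability at most $\pi(\mathcal F)\le2\epsilon$.

Draw $m_i'$ from the conditional law of $m_i$ given $Z_i$, conditionally independently of $(S,G)$. It too is heavy with probability at most $2\epsilon$. When it is not heavy, it belongs to $S$ with conditional probability at most $\epsilon$. Hence $\Pr\{m_i'\in S\}\le3\epsilon$. Both $m_i$ and $m_i'$ are admissible, because they have the same law and $m_i\in S$.

Let $F_i'=\phi_1(\mathrm{Enc}_1(m_i'))$, with fresh randomness. Data processing through $\hat b$, together with (6) for $m_i$ and (7) for $m_i'$, gives
$$
I(F_i;G|Z_i)=D\big(P_{Z_iF_iG}\,\big\|\,P_{Z_iF_i'G}\big)\ge d(1-2\epsilon\,\|\,\lambda+5\epsilon).
$$
By the chain rule, these $i_0+1$ mutual informations sum to at most $H(G)\le a_2$. Therefore,
$$
k\le\frac{a_1a_2}{(1-2\epsilon)\,d(1-2\epsilon\,\|\,\lambda+5\epsilon)}. \tag{8}
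$$
For large $n$, every code under consideration thus satisfies either (8) or $k<\epsilon n^2$. Moreover, $k\ge K\log(M/K)$ and $a_i\le(1+\epsilon)n\Gamma_i(W_\delta)+1$. Divide by $n^2$ and let $n\to\infty$. Then let $\epsilon\to0$, and finally $\delta\to0$, using part 1 of Lemma 5. This proves the bound for encoders of capacity at most $cn$.

*Gaussian encoders.* Take any code for the Gaussian MAC and a small $\gamma>0$. Let each encoder add its own i.i.d. $\mathcal N(0,\gamma)$ noise, and replace the result by zero if its power exceeds $P_i+2\gamma$. By Chebyshev's inequality, a replacement has probability $O(1/n)$, uniformly over the inputs.

For large $n$, we obtain a code with errors $(2\alpha,\lambda+\gamma)$ for powers $P_i+2\gamma$ and noise variance $\sigma^2-2\gamma$. Its encoders have capacities at most $\frac n2\log(1+P_i/\gamma)$. Apply the bound just proved and let $\gamma\to0$, using Lemma 1. ∎

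### D. Identification

**Theorem 10.** *Let $W$ be a regular MAC. For every prime power $q$,*
$$
\underline C_1(1/q)=\overline C_1(1/q)=\frac{\Gamma_1\Gamma_2}{\log q}.
$$
*For every fixed $K\ge1$,*
$$
\lim_{\lambda\downarrow0}\underline C_K(\lambda)\log\frac1\lambda
=\lim_{\lambda\downarrow0}\overline C_K(\lambda)\log\frac1\lambda
=\frac{\Gamma_1\Gamma_2}{K}.
$$

*Proof.* Combine Theorems 4 and 9. For the second statement, take $q$ to be a power of two in $[K/\lambda,\,2K/\lambda)$. ∎

We write $C_{\mathrm{ID}}(1/q)$ for the common value in the first statement.

**Example 1 (Gaussian MAC).** By Lemma 1,
$$
C_{\mathrm{ID}}(1/q)=\frac{\log(1+P_1/\sigma^2)\,\log(1+P_2/\sigma^2)}{4\log q}.
$$
Both senders attain their single-user capacities, although for positive powers this pair lies outside the transmission capacity region. For $P_1=P_2\to\infty$, the product $\Gamma_1\Gamma_2$ is asymptotically four times the largest product of two simultaneous transmission rates.

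**Example 2 (binary channels).** Let $0<\gamma<1/2$, and let $Z,Z_1,Z_2$ be independent Bernoulli($\gamma$) variables. Consider the pair of binary symmetric channels $Y=(x_1\oplus Z_1,x_2\oplus Z_2)$ studied in [2], the noisy sum $Y=x_1\oplus x_2\oplus Z$, and the noisy product $Y=x_1x_2\oplus Z$. In each case, Lemma 1 gives $\Gamma_i=1-h(\gamma)$. All three therefore have
$$
C_{\mathrm{ID}}(1/q)=\frac{(1-h(\gamma))^2}{\log q}.
$$
Likewise, $Y=x_1+x_2+Z$ on a finite abelian group $\mathbb G$, with noise of full support, has $C_{\mathrm{ID}}(1/q)=(\log|\mathbb G|-H(Z))^2/\log q$.

**Example 3 (noisy selector).** Let sender $i$ input a word $u_i\in\{0,1\}^L$ and an index $j_i\in\{1,\dots,L\}$. With the binary noise of Example 2, let
$$
Y=\big(u_1[j_2]\oplus Z_1,\;u_2[j_1]\oplus Z_2\big).
$$
Taking independent uniform bits $U_j=u_i[j]$ in (1) gives $\Gamma_i\ge L(1-h(\gamma))$. The ID capacity grows at least quadratically in $L$, while the channel has only four outputs. Thus it cannot be bounded in terms of the transmission sum capacity.

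Finally, we examine the hypotheses of the converse.

**Proposition 11.** *Let $W$ pass $x_1\oplus x_2$ through a binary erasure channel or a binary symmetric channel of capacity $C>0$. For all $\alpha,\lambda\in(0,1)$, there is $c>0$, independent of $C$, such that*
$$
\liminf_{n\to\infty}n^{-2}\log M^*(n,1,\alpha,\lambda)\ge c\,C.
$$
*For the erasure channel, $c$ is also independent of $\alpha$.*

*Proof.* Regard a binary word of length $B^2\ell$ as a $B\times B$ array of $\ell$-bit entries. By the Gilbert–Varshamov bound, there is a code of relative distance at least $0.4$ with $\log M\ge0.02B^2\ell$. Two distinct codewords differ by at least $\ell/10$ bits in at least a third of their entries.

Alice and Bob draw uniform $r,s\in\mathbb Z_B$, respectively, and announce them in headers of length $o(n)$. In block $j\in\mathbb Z_B$, Alice sends $m_{r,j-r}$ and Bob sends $m'_{j-s,s}$. Block $r+s$ carries $m_{r,s}\oplus m'_{r,s}$. The receiver tests whether this word is zero or has weight at least $\ell/10$. Repeat this independently $t$ times, where $(3/4)^t\le\lambda$, and accept only if all tests report zero. It suffices that each test reject the zero word with probability at most $\alpha/t$ and miss a word of weight at least $\ell/10$ with probability at most $1/4$.

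For erasures, reject on seeing a one, and take $\ell=\lceil14/C\rceil$. For crossover probability $1/2-\xi$, threshold the output weight. By Hoeffding's inequality, both errors are at most $e^{-\ell\xi^2/50}$. Since $C\le4\xi^2$, a length $\ell=O(\log(4t/\alpha)/C)$ suffices.

In both cases, $B\sim n/(t\ell)$, and hence $\log M\ge(0.02-o(1))\,n^2/(t^2\ell)$. ∎

Both channels have $\Gamma_1\Gamma_2=C^2$ by Lemma 1, and $cC>C^2/\log(1/\lambda)$ for small $C$. The erasure channel, whose supports overlap without coinciding, shows that Theorem 9 does not extend to all discrete MACs. The symmetric channel shows that it does not hold for fixed $\alpha>0$, even when the MAC is regular.

## IV. Conclusion

For regular MACs and vanishing missed-identification probability, ID with independent encoders is governed by the product of two random-access capacities. The formula is exact when the false-identification probability is the reciprocal of a prime power. As that probability tends to zero, it is asymptotically exact for every fixed $K$, with an additional factor $1/K$. In this regime, it settles the tradeoff between the senders that was left open in [2].

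Three questions remain. Our bounds leave a gap at other fixed values of $\lambda$, and at fixed $\lambda$ for $K>1$. We have no single-letter expression for $\Gamma_i$ when the bounds in Lemma 1 differ. Finally, Proposition 11 shows that a formula for all discrete MACs must involve a further property of the channel.
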